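# Wireless File Downloading with Known Residual Lengths: Stretching the Tail Raises Throughput for Identical Users on a Single-Rate Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $N$ identical users that share one server in continuous time. Each user requests a new file an exponential time after its last download ends, and the controller sees all residual file lengths. The question is how optimal throughput depends on the file length distribution when the mean is fixed. First, for any finite set of rate and power options and any average power constraint, the distribution is shown to be irrelevant for two users. For any number of users, fixed-length files are the worst case. Next, for a link with a single rate, optimal throughput is shown to be monotone in a classical ordering of tail weight, the convex transform order of equilibrium distributions. The increase is strict for three or more users with no power constraint. The same proof shows that the stationary M/G/1 queue length under shortest remaining processing time scheduling decreases stochastically in this ordering, at every load below one.

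## I. Introduction

Consider an access point that sends files to $N$ users. A user stays idle for a random time, requests one file, and becomes idle again when that file is delivered. The access point chooses which user to serve and at what rate. It seeks the largest throughput allowed by an average power budget.

Wei and Neely [1] treat this system with a Lyapunov indexing algorithm. They take file lengths to be memoryless and set aside residual length information, which would make the state space infinite. Their simulations with uniform and Poisson lengths give nearly the same throughput as the memoryless case.

An access point usually does know how many bits remain in each file. Once it uses this knowledge, which file length distributions give more throughput? In particular, is the memoryless model optimistic or pessimistic?

This paper answers these questions for identical users, one transmission at a time, and continuous time. All comparisons are between distributions with the same mean.

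- For any finite set of rate and power options, the optimal power-throughput curve of two users does not depend on the distribution. For more users, fixed-length files give the lowest curve (Theorem 1).
- For a single rate, stretching the tail of the distribution, in the sense of Section III-A, never lowers optimal throughput. It strictly raises the unconstrained optimum when $N\ge3$ (Theorem 2). This is the main result.
- For a single rate, the memoryless model is optimistic when the mean residual length decreases with the amount delivered, and pessimistic when it increases (Corollary 2).
- In the M/G/1 queue under *shortest remaining processing time* (SRPT) scheduling, stretching the tail makes the queue length stochastically smaller (Corollary 1).

The choice of ordering matters. Appendix A shows that for $N\geq 3$ throughput is monotone in neither the variance nor the usual convex order.

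Prior work on SRPT mostly assumes that arrivals do not depend on service. Schrage [2] proves its sample path optimality in that setting. Its M/G/1 response time and steady state are computed in [3] and [4]. Work in [5] gives tight bounds on mean response time that depend only on the load and the mean length. Work in [6] shows that heavier tails give slower growth of mean response time as the load tends to one. These comparisons concern extreme distributions or extreme loads. Corollary 1 orders the entire queue length distribution, for any two comparable length distributions, at every stable load. For a different policy, which serves the least attained service first, monotone hazard rates give a comparison of mean response times with the memoryless case [7]. Closed systems are studied experimentally in [8], and SRPT with adjustable speed is analyzed in [9].

The stack discipline in Section II is due to Pechinkin [10], who showed that its constant-speed M/G/1 queue length depends on the length distribution only through the mean. This invariance fails in discrete time [11], which is one reason for using continuous time here. Section II adds a finite population and optimal power control to his idea. The ordering of distributions is van Zwet's convex transform order [12] applied to equilibrium distributions (see also [13]). Submodular value functions are a standard tool in queue control [14], and differentiation of a Markov chain in a parameter goes back to [15]. The new steps are a proof of submodularity for a staged version of SRPT and a sample path inequality that fixes the sign of the derivative.

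## II. Power aware downloading and the two user scenario

There are $N\ge2$ users, all idle at time $0$. Idle times are exponential with rate $\lambda>0$. File lengths have distribution $F$ on $(0,\infty)$, with tail $\bar F=1-F$ and mean $B<\infty$. All of these variables are independent. A length is revealed when the file is requested. Define $a=\lambda B$.

At each time the controller picks an active user and an action $\alpha(t)$ from a finite set $\mathcal A$. An action $\alpha\neq0$ has rate $s(\alpha)>0$ and power $p(\alpha)>0$. The idle action has $s(0)=p(0)=0$ and is forced when no user is active. Interrupted files resume where they stopped. A policy can use the past, the residual lengths, and randomization. For $\beta>0$, let $\mu_F^*(\beta)$ be the optimal value of:

$$
\begin{aligned}
\text{Maximize:}\quad&\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T s(\alpha(t))\,dt\\
\text{Subject to:}\quad&\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T p(\alpha(t))\,dt\le\beta .
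\end{aligned}
$$

Let $F_0$ denote the distribution under which every file has length $B$.

### A. The tail profile

The *equilibrium distribution* of $F$ is

$$x_F(r)=\frac1B\int_0^r\bar F(y)\,dy .$$

Let $\rho_F$ be its inverse on $[0,1)$. Define the *tail profile* $q_F(x)=\bar F(\rho_F(x))$. It is positive, nonincreasing and right-continuous, with $q_F(0)=1$. Together with $B$ it determines $F$, because

$$\rho_F(x)=B\int_0^x\frac{dy}{q_F(y)}.\tag{1}$$

### B. A stack algorithm

Keep the active files in a stack and serve only the top one. When a new file is requested, compare its length with the residual length of the top file. The longer of the two takes the old top position, and the shorter goes above it.

Suppose the residual lengths are $r_1,\dots,r_j$ from bottom to top. Define the *level*

$$w=j-1+x_F(r_j),$$

with $w=0$ for an empty stack. Then $\lceil w\rceil=j$. A *rate rule* is a measurable map from levels in $(0,N]$ to nonzero actions.

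For a bounded measurable function $u$ on $(0,N]$, define

$$\Phi=\sum_{i=1}^j\int_0^{r_i}u\big(i-1+x_F(y)\big)\,dy,\qquad z(w)=a\,(N-\lceil w\rceil)\int_w^{w+1}u(v)\,dv,$$

with $z(w)=0$ for $w>N-1$. If $1\le j<N$, a request changes $\Phi$ by the expected amount

$$\int_{r_j}^\infty\bar F(y)\,u\big(j-1+x_F(y)\big)\,dy+\int_0^{r_j}\bar F(y)\,u\big(j+x_F(y)\big)\,dy=B\int_w^{w+1}u(v)\,dv .$$

The right side is also correct for $j=0$. Thus, under action $\alpha$, the drift of $\Phi$ is

$$z(w)-s(\alpha)u(w).\tag{2}$$

The expected maximum of $n$ i.i.d. integrable lengths is $o(n)$. Hence, under any policy, the expected residual work at time $T$ is $o(T)$, and so is $\mathbb E|\Phi(T)|$. The time average of the expected drift therefore tends to $0$.

**Lemma 1.** *Under the stack discipline with any rate rule, throughput and average power depend on $F$ only through $B$.*

*Proof.* Let $s(w)$ be the rate at level $w$, and let $f(w)$ be either the rate or the power. For each constant $g$, the Volterra equation

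$$s(w)u(w)=f(w)-g+z(w),\qquad 0<w\le N,$$

has a unique bounded solution. Its kernel is nonnegative, so the solution is affine and nonincreasing in $g$. Choose $g$ so that $z(0)=g$. By (2), the drift plus $f$ equals $g$ in every state, including the empty one. Thus $f$ has time average $g$. The equations for $g$ involve $F$ only through $a$. ∎

Fix a power price $\eta\ge0$ and let $\bar g=\max_{\alpha\ne0}[s(\alpha)-\eta p(\alpha)]$. If $\bar g\le0$, define $g(\eta)=0$. Otherwise define $g(\eta)$ by the next lemma.

**Lemma 2.** *If $\bar g>0$, there are a number $g(\eta)\in(0,\bar g)$ and a bounded, nonnegative, nonincreasing function $u$ such that $z(0)=g(\eta)$ and*

$$u(w)=\max_{\alpha\ne0}\frac{s(\alpha)-\eta p(\alpha)-g(\eta)+z(w)}{s(\alpha)},\qquad0<w\le N.\tag{3}$$

*Proof.* Put any $g\in[0,\bar g]$ in place of $g(\eta)$. Then (3) is a Volterra equation with a Lipschitz nonlinearity. Iteration from $u=0$ converges uniformly to its unique bounded solution, which is continuous in $g$. If $u$ is nonnegative and nonincreasing, so are $z$ and the next iterate. At $g=0$ we have $z(0)>0$. At $g=\bar g$ the solution is $u=0$, so $z(0)<g$. The intermediate value theorem gives the result. ∎

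> **Algorithm 1.**
> - Order the active files by the stack discipline.
> - At level $w>0$, serve the top file with the first action that attains the maximum in (3).

### C. Performance theorem

**Theorem 1.** *For every $N\ge2$, every finite action set, every $\beta>0$, and every $F$ with mean $B$,*

$$\mu_F^*(\beta)\ \ge\ \mu_{F_0}^*(\beta)=\inf_{\eta\ge0}\,[g(\eta)+\eta\beta].$$

*If $N=2$, equality holds for every $F$.*

*Proof.* By (2) and (3), Algorithm 1 gives $s-\eta p$ the time average $g(\eta)$. If $\bar g\le0$, idling forever does the same. Let $\mathcal C$ be the convex hull of $(0,0)$ and the throughput-power pairs $(\mu,P)$ of Lemma 1. Every point of $\mathcal C$ is achieved by an initial randomization. The point $(0,0)$ meets the constraint strictly, so Lagrange duality gives

$$\mu_F^*(\beta)\ge\inf_{\eta\ge0}\ \sup_{(\mu,P)\in\mathcal C}[\mu-\eta P+\eta\beta]\ge\inf_{\eta\ge0}[g(\eta)+\eta\beta].$$

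It remains to show that, if $F=F_0$ or $N=2$, no policy gives $s-\eta p$ a time average above $g(\eta)$. This is clear if $\bar g\le0$. Otherwise, every action satisfies

$$s(\alpha)-\eta p(\alpha)+z(w)-s(\alpha)u(w)\le g(\eta).$$

For $\alpha\ne0$ this follows from (3). For $\alpha=0$ it holds because $z$ is nonincreasing. It therefore suffices to find a potential, bounded by a constant times the residual work, whose drift under every policy is at most (2).

1. *Suppose $F=F_0$.* Let $w$ be the total residual work divided by $B$, and use the potential $B\int_0^wu$. At least $\lceil w\rceil$ users are active and $u\ge0$, so the drift is at most (2).
2. *Suppose $N=2$.* Use $\Phi$ with the longer file at the bottom. Requests change $\Phi$ exactly as under the stack discipline. Serving the longer file reduces $\Phi$ at least as fast as serving the shorter one, because $u$ is nonincreasing. ∎

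For example, take two users, a single rate $1$, and no power constraint. Solving (3) with $\eta=0$ gives the optimal throughput $2ae^a/(1+2ae^a)$ for every $F$.

## III. Multi-user file downloading with a single rate

For the rest of the paper, $\mathcal A=\{0,1\}$ and $s(1)=1$. Let $U_F$ be the optimal throughput with no power constraint. Power is now proportional to throughput, so

$$\mu_F^*(\beta)=\min\{U_F,\ \beta/p(1)\}.$$

### A. Ordering the file length distributions

For distributions $F$ and $G$ with the same mean, write $F\preceq G$ if

$$q_G(x)/q_F(x)\ \text{ is nonincreasing on }[0,1).$$

By (1), this says that $\rho_G\circ x_F$ is convex.

The basic example is a *tail stretch*. Fix a threshold and a number $\theta\in(0,1)$. For each file longer than the threshold, multiply its excess by $1/\theta$ with probability $\theta$, and delete the excess otherwise. This preserves the mean and multiplies the tail profile by $\theta$ beyond one point.

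**Theorem 2.** *Suppose $N$ identical users share a single-rate link. If $F\preceq G$, then $U_F\le U_G$, and so $\mu_F^*(\beta)\le\mu_G^*(\beta)$ for all $\beta>0$. If also $N\ge3$ and $F\ne G$, then $U_F<U_G$.*

The rest of this section reduces Theorem 2 to a statement about SRPT busy periods. Section IV proves that statement.

### B. Preliminaries on SRPT

Schrage's theorem [2] states that, for fixed arrival times and lengths, SRPT maximizes the number of completed files at every time. The next lemma is a routine extension to requests that depend on completions.

Number the lengths $b_n\ge0$ in order of request, and the idle times $I_n>0$ in the order in which they begin. Let $D_m(b,I)$ be the time of the $m$-th completion under SRPT.

**Lemma 3.** *No schedule with lengths and idle times at least as large as $(b,I)$ makes its $m$-th completion before $D_m(b,I)$. Further, for any $(b',I')$,*

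$$D_m(b',I')\le D_m(b,I)+\sum_{n\le m+N}\big[(b_n'-b_n)^++(I_n'-I_n)^+\big].\tag{4}$$

*Proof.* Use induction on $m$. The requests that the other schedule receives up to its $m$-th completion come from the $N$ initial idle periods and its first $m-1$ completions. Each of these idle periods ends no later under SRPT. So each file it has received is requested no later under SRPT. Its transmissions are therefore feasible for the request times and lengths of the SRPT system, and Schrage's theorem applies.

For (4), insert pauses into the SRPT schedule for $(b,I)$, freezing all idle clocks during each pause. Pause at each request to send any extra bits. Pause at the start of each idle period for any extra idle time. The resulting schedule has lengths and idle times at least $(b',I')$, so the first claim applies. ∎

By Wald's identity, throughput is $B$ times the completion rate. Thus SRPT attains $U_F$. If $H_F$ is its mean busy period, which is finite by Theorem 3 below, renewal theory gives

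$$U_F=\frac{N\lambda H_F}{1+N\lambda H_F}.\tag{5}$$

Dividing (4) by $m$ shows that for any coupled lengths $b\sim F$ and $b'\sim G$ with mean $B$,

$$|B/U_F-B/U_G|\le\mathbb E|b-b'|.\tag{6}$$

Lemma 3 also connects this model with the slotted model of [1] for error-free transmission. Round all lengths and idle times up to whole slots. Then idle times are geometric and the last slot of each file is padded. The optimal time per completion rises by at most $2$, so the optimal rate of delivered file bits lies in $[U_F-2/B,\ U_F]$. Thus the inequality $U_F\le U_G$ carries over to slotted time with an error of at most $2/B$.

### C. A queue with state dependent arrivals

Consider an SRPT queue that receives files at rate $\Lambda_j$ and earns reward at rate $c_j$ when $j$ files are present. Assume

$$\Lambda_1\ge\cdots\ge\Lambda_N=0,\qquad c_1\ge\cdots\ge c_N\ge0.\tag{7}$$

Let $H_F$ now denote the expected reward in a busy period that starts with one new file.

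**Theorem 3.** *Under (7), $H_F$ is finite, and $F\preceq G$ implies $H_F\le H_G$.*

Taking $\Lambda_j=(N-j)\lambda$ and $c_j=1$, and using (5), gives the weak inequality of Theorem 2. Other choices give results for open queues.

**Corollary 1.** *Suppose $F\preceq G$, and files arrive to a unit-rate SRPT queue as a Poisson process of rate $\Lambda$.*

1. *If arrivals that find $N$ files present are dropped, the drop probability under $G$ is at most that under $F$.*
2. *If there is no buffer limit and $\Lambda B<1$, the stationary number of files $J$ satisfies $\Pr_G[J>n]\le\Pr_F[J>n]$ for all $n$.*

*Proof.* Take $\Lambda_j=\Lambda$ for $j<N$. With $c_j=1$, the busy fraction is $\Lambda H_F/(1+\Lambda H_F)$. It also equals $\Lambda B$ times the acceptance probability. This proves the first part.

For the second part, take $c_j=1_{\{j\le n\}}$ and let $N\to\infty$. The finite-buffer busy period is never longer than the unlimited one, and the two coincide for large $N$. By dominated convergence, $H_F\le H_G$ holds for the unlimited queue. Renewal theory gives $\Pr_F[J\le n]=(1-\Lambda B)(1+\Lambda H_F)$, and likewise for $G$. ∎

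## IV. Ordering of the busy period reward

The proof of Theorem 3 replaces each file by a sequence of exponential stages. In the resulting finite Markov chain, a tail stretch multiplies one part of the generator by a constant. Since rewards are linear in $(c_j)$, it suffices to treat the case $c_N>0$.

### A. A system with staged files

Fix $L$ and numbers $1=q_1\ge\cdots\ge q_L>0$. A new file enters at a random stage $Z$, where $\Pr[Z\ge\ell]=q_\ell$. It passes through stages $Z,Z-1,\dots,1$ and then leaves. Stage $\ell$ needs an exponential amount of service with mean

$$d_\ell=\frac{B}{Lq_\ell}.$$

The mean length is thus $B$. A file is *lowest* if no other file is in a strictly lower stage. The server always works on a lowest file. The rule for breaking ties does not affect the multiset of stages.

A state is a vector $r\in\{0,\dots,L\}^N$, where $0$ marks an empty position. Let $j=j(r)$ be the number of files. The following notation is used.

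- $r\oplus\ell$ is the state with one more file, in stage $\ell$. We set $r\oplus0=r$.
- $r-e_i$ is the state with file $i$ moved down one stage.
- $h(r)$ is the expected reward until the system empties. It is symmetric in the coordinates.
- $u_i(r)=[h(r)-h(r-e_i)]/d_{r_i}$ is the marginal value of work on file $i$.
- $V(r)=\mathbb E\,h(r\oplus Z)-h(r)$ is the value of a request, with $V(r)=0$ if $j=N$.
- $Y(r)=c_j+\Lambda_jV(r)$ for $j\ge1$.

The expected busy period reward is $H=V(0)$. For $j<N$, the definitions give

$$V(r)=\frac BL\sum_{\ell=1}^Lu_{\rm new}(r\oplus\ell),\tag{8}$$

$$V(r)-V(r-e_i)=d_{r_i}\,\mathbb E\big[u_i(r\oplus Z)-u_i(r)\big],\tag{9}$$

where "new" denotes the added file.

Conditioning on the first transition shows that $u_i(r)=Y(r)$ when file $i$ is lowest. In general, let $\tau_i$ be the first time at which file $i$ is lowest. Before $\tau_i$, the served file is in a stage at most $r_i-1$. So the chains started from $r$ and $r-e_i$ hold the same number of files and can serve the same file. Coupling them in this way gives

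$$u_i(r)=\mathbb E\,Y(r(\tau_i)).\tag{10}$$

In particular, $u_i(r(t))$ is a martingale up to $\tau_i$.

### B. Submodularity of the value function

**Lemma 4.** *We have $u_i(r)\ge c_N$ for every file $i$, and $V(r)\ge Bc_N$ whenever $j<N$.*

*Proof.* Multiply all arrival rates by $\sigma\in[0,1]$. Let $v(\sigma)$ be the minimum of $V$ over states with $j<N$. This is continuous in $\sigma$. If $\sigma=0$, or if $v(\sigma)\ge0$, then $Y\ge c_N$ everywhere. Then (10) gives $u_i\ge c_N$, and (8) gives $v(\sigma)\ge Bc_N$. So $v$ starts at or above $Bc_N$ and takes no value in $[0,Bc_N)$. By continuity, $v(1)\ge Bc_N$. ∎

Define

$$\delta=\min_{1\le j<N}\big[c_j-c_{j+1}+(\Lambda_j-\Lambda_{j+1})Bc_N\big]\ge0.$$

**Lemma 5.** *If file $m$ is not lowest, then $u_m(r)\ge Y(r)+\delta$. Further, $u_i(r)\le u_m(r)$ whenever $1\le r_i\le r_m$.*

*Proof.* Let $i$ be a lowest file, and break future ties in its favor. Define $\tilde u=c_j+\Lambda_jV(r-e_i)$. Since $u_i(r)=Y(r)$, equation (9) gives

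$$\Lambda_j\,\mathbb E\big[u_i(r\oplus Z)-u_i(r)\big]+\frac{\tilde u-u_i(r)}{d_{r_i}}=0,\tag{11}$$

where the first term is $0$ if $j=N$. If $r_i\ge2$, then $\tilde u=u_i(r-e_i)$. If $r_i=1$, then $r-e_i$ has $j-1\ge1$ files, and Lemma 4 gives $\tilde u\le Y(r-e_i)-\delta$.

By (10) and (11), $u_i(r(t))$ is a bounded martingale until file $i$ leaves, provided it is assigned the final value $\tilde u$. File $m$ is not lowest before that departure, so $u_m(r(t))$ is a martingale over the same interval. Let $r'$ be the state just after the departure. Then

$$u_m(r)-Y(r)\ge\delta+\mathbb E\big[u_m(r')-Y(r')\big].$$

Repeat this step until file $m$ is lowest, at which point $u_m-Y=0$. The number of steps is finite with probability 1, and $u_m-Y$ is bounded. This proves the first claim.

If $r_i\le r_m$, then $\tau_i\le\tau_m$. So $u_m(r)-u_i(r)$ is the expectation of $u_m-Y$ at time $\tau_i$, which is nonnegative. ∎

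For distinct files $i$ and $m$, define

$$C_{im}(r)=\frac{h(r)-h(r-e_i)-h(r-e_m)+h(r-e_i-e_m)}{d_{r_i}d_{r_m}}.$$

If $r_i\le r_m$, the coupling used for (10) applies to all four chains. Hence

$$C_{im}(r)=\mathbb E\,C_{im}(r(\tau_i)).\tag{12}$$

**Lemma 6.** *We have $C_{im}(r)\le0$ for all $r$, $i$ and $m$. Hence, for $\ell'\ge\ell\ge0$, the difference $h(r\oplus\ell')-h(r\oplus\ell)$ is nonincreasing in each coordinate of $r$ over states with $j<N$. The same holds for $V(r)$.*

*Proof.* Let $\kappa$ be the maximum of $C_{im}(r)/\min\{u_i(r),u_m(r)\}$ over the finitely many triples $(r,i,m)$. The denominators are positive by Lemma 4. Suppose $\kappa>0$. Label the two files so that $r_i\le r_m$. By Lemma 5, the denominator is $u_i(r)$.

First suppose file $i$ is lowest. Lemma 5 gives $u_i(r-e_m)\ge Y(r-e_m)$. Using (7) and $V\ge0$,

$$d_{r_m}C_{im}(r)=u_i(r)-u_i(r-e_m)\le Y(r)-Y(r-e_m)\le\Lambda_j\big[V(r)-V(r-e_m)\big].$$

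Expand the right side by (9), and then use the definition of $\kappa$ and (8):

$$C_{im}(r)\le\Lambda_j\frac BL\sum_{\ell=1}^LC_{{\rm new},m}(r\oplus\ell)\le\kappa\Lambda_jV(r)\le\kappa\big(u_i(r)-c_N\big).$$

If $j=N$, the two middle expressions are read as $0$.

By (10) and (12), the bound $C_{im}(r)\le\kappa(u_i(r)-c_N)$ extends to states where file $i$ is not lowest. So every ratio is strictly below $\kappa$, a contradiction. The remaining claims follow by summing mixed differences. ∎

### C. Stretching the tail

Fix $k\in\{1,\dots,L-1\}$ and $\theta\in(0,1]$. For every $\ell>k$, replace $q_\ell$ by $\theta q_\ell$, and hence $d_\ell$ by $d_\ell/\theta$. Let $H(\theta)$ be the resulting busy period reward. Below, $q_\ell$, $d_\ell$ and $h$ refer to the stretched system.

**Lemma 7.** *$H(\theta)$ is nonincreasing in $\theta$. In particular, $H(\theta)\ge H(1)$.*

*Proof.* Call a file *long* while its stage exceeds $k$. If $i$ is the served file, the generator is

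$$Qf(r)=\Lambda_j\sum_{\ell=1}^Lq_\ell\big[f(r\oplus\ell)-f(r\oplus(\ell-1))\big]+\frac{f(r-e_i)-f(r)}{d_{r_i}}.$$

Let $Q^+f$ consist of the terms with $\ell>k$, together with the service term when $r_i>k$. These terms are proportional to $\theta$, and the others do not depend on $\theta$. Differentiating $Qh+c_j=0$ gives $Q(\theta\,\partial_\theta h)+Q^+h=0$. So $\theta\,\partial_\theta h(r)$ is the expected integral of $Q^+h$ until the system empties.

Also differentiating the entry distribution in $H=\mathbb E\,h(0\oplus Z)$ gives

$$\theta H'(\theta)=\mathbb E[S],$$

where $S$ is the sum of the following terms over one busy period:

- $h(r\oplus Z)-h(r\oplus k)$ for each long file requested in state $r$, including the first file if it is long;
- $h(r-e_i)-h(r)$ for each stage completed by a long file $i$ in state $r$.

We show that $S\le0$ on every sample path.

Let $y(t)$ be the state with all files that are not long erased. Define $K(y)=h(y\oplus k)-h(y)$. The process $h(y(t))$ is $0$ before and after the busy period. It changes in three ways.

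1. *A long file is requested.* Call this an up-step. If $y$ is the value just before it, the change is $h(y\oplus Z)-h(y\oplus k)+K(y)$. Since $y\le r$, Lemma 6 shows that this is at least the corresponding term of $S$ plus $K(y)$.
2. *A long file completes a stage and stays long.* Long files are served only when $r=y$. So the change equals the corresponding term of $S$.
3. *A long file moves to stage $k$.* Call this a down-step, and let $y'$ be the long files that remain. The change equals the corresponding term of $S$ minus $K(y')$.

The changes sum to $0$, so

$$S\le\sum_{\text{down-steps}}K(y')-\sum_{\text{up-steps}}K(y).\tag{13}$$

Pair each up-step from $n$ to $n+1$ long files with the next down-step from $n+1$ to $n$. Between the two, at least $n+1$ long files are present. Service goes to a lowest file, so it leaves the $n$ highest stages unchanged. Requests can only raise those stages. Hence $y'\ge y$ after sorting, and Lemma 6 gives $K(y')\le K(y)$. Every pair contributes a nonpositive amount to (13). ∎

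### D. Extending to general file lengths

Let $H_F^L$ be the busy period reward of the staged system with $q_\ell=q_F((\ell-1)/L)$.

**Lemma 8.** *We have $H_F^L\to H_F<\infty$ as $L\to\infty$. The staged lengths can be coupled to converge in mean to a length with distribution $F$.*

*Proof.* This is given in Appendix B. ∎

*Proof of Theorem 3.* Let $R=q_G/q_F$. This function is nonincreasing, with $R(0)=1$. Start from the staged system for $F$. For $k=1,\dots,L-1$ in turn, stretch above stage $k$ with

$$\theta_k=\frac{R(k/L)}{R((k-1)/L)}\le1.$$

The result is the staged system for $G$. Lemma 7 gives $H_F^L\le H_G^L$, and Lemma 8 completes the proof. ∎

### E. Strict improvement for three or more users

To finish Theorem 2, take $N\ge3$, $\Lambda_j=(N-j)\lambda$ and $c_j=1$. Then $\delta=a$. We bound the gain in Lemma 7 from below, uniformly in $L$.

Suppose files $i$ and $m$ are in the same stage $\ell\ge2$. If they are lowest, Lemmas 5 and 6 give

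$$u_i(r-e_m)\ge Y(r-e_m)+a\ge u_i(r)+a.$$

Thus $d_\ell C_{im}(r)\le-a$. By (12), this also holds if they are not lowest.

Now consider two files in stages $t<\ell$. Apply (9) to the higher one and expand in mixed differences. All terms are nonpositive. Keeping only the term in which the new file is also in stage $\ell$ gives

$$V(\ell,t)-V(\ell-1,t)\le-d_\ell q_\ell\,a=-aB/L.$$

For a single long file in stage $\ell$, we have $K(\ell)=\sum_{t\le k}d_t[1+\Lambda_2V(\ell,t)]$. Since $d_t\ge B/L$ and $\Lambda_2\ge\lambda$,

$$K(\ell)-K(\ell')\ge\frac{a^2Bk}{L^2}(\ell'-\ell)\qquad\text{for }\ell'\ge\ell>k.$$

The highest stage can fall below $\ell$ only from the state with a single file in stage $\ell$. So a busy period visits this state with probability at least $q_\ell$. After the first visit, the next event is a request with probability at least $a/(L+a)$. If $\ell>k$ and that request has $Z>\ell$, it is an up-step whose paired down-step leaves a file in stage at least $Z$. Keeping only these pairs in (13) gives

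$$-\theta H'(\theta)\ge\frac{a^3Bk}{L^2(L+a)}\sum_{k<\ell<\ell'\le L}q_\ell\,q_{\ell'}.\tag{14}$$

Suppose $F\preceq G$ and $F\ne G$. Then $R$ is nonconstant, nonincreasing, and right-continuous at $0$. Choose a small $\epsilon>0$ with $R(\epsilon)>R(1-2\epsilon)$. Every intermediate profile in the proof of Theorem 3 is at least that of $G$. So for $\epsilon L\le k\le(1-\epsilon)L$ and large $L$, the right side of (14) is at least some $\zeta>0$ that does not depend on $k$, $\theta$ or $L$. Integrating over these stretches gives

$$H_G^L-H_F^L\ge\zeta\sum_{\epsilon L\le k\le(1-\epsilon)L}\log\frac1{\theta_k}\ge\zeta\log\frac{R(\epsilon)}{R(1-2\epsilon)}>0.$$

Lemma 8 and (5) give $U_F<U_G$. ∎

## V. Non-memoryless file lengths

Let $F_\gamma$ be the distribution with mean $B$ and profile $(1-x)^\gamma$, where $\gamma\ge0$. This family increases in the order $\preceq$ and contains the following distributions.

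| $\gamma$ | File length distribution |
|---|---|
| $0$ | Fixed length $B$ |
| $1/2$ | Uniform on $(0,2B)$ |
| $1$ | Exponential |
| $\nu/(\nu-1)$, with $\nu>1$ | Pareto, $\bar F(r)=\big(1+\frac{r}{(\nu-1)B}\big)^{-\nu}$ |

For $N\ge3$, Theorem 2 shows that $U_{F_\gamma}$ is strictly increasing in $\gamma$. Define the mean residual length $e_F(r)=\mathbb E[b-r\mid b>r]$ wherever $\bar F(r)>0$.

**Corollary 2.** *Suppose $N\ge3$ identical users share a single-rate link, and $F$ is a non-exponential distribution with mean $B$.*

1. *If $e_F$ is nonincreasing, then $U_F<U_{F_1}$.*
2. *If $e_F$ is nondecreasing, then $U_F>U_{F_1}$.*

*Further, the supremum of $U_F$ over all distributions with mean $B$ is the limit of the Pareto throughput as $\nu\downarrow1$.*

*Proof.* At $x=x_F(r)$ we have $q_F(x)/(1-x)=B/e_F(r)$. So the two hypotheses say that $F\preceq F_1$ and $F_1\preceq F$, respectively. Theorem 2 applies.

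For the last claim, the length of a staged file has hazard rate at most $1/d_1$ and mean residual length at most $\sum_\ell d_\ell$. For such a distribution, the logarithmic derivative of $(1-x_F(r))^\gamma/\bar F(r)$ is the hazard rate minus $\gamma/e_F(r)$. This is nonpositive for large $\gamma$, so $F\preceq F_\gamma$. By Lemma 8 and (6), the throughput of any distribution is a limit of throughputs of such distributions. ∎

## VI. Conclusions

This paper has examined how the file length distribution affects a downloading system with identical users, one server, and known residual lengths. With arbitrary rate and power options, the distribution is irrelevant for two users, and fixed lengths are worst for any number of users. With a single rate, optimal throughput is monotone under tail stretching. The same argument orders drop probabilities and queue length distributions of SRPT queues.

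The full ordering has not been proved for several rates and $N\ge3$, where Theorem 1 gives only the comparison with fixed lengths. Non-identical users and simultaneous transmissions, both of which are allowed in [1], are not covered.

## Appendix A: Comparison with the convex order

Let $N\ge3$ and $0<\epsilon<B$. Let $G_\epsilon$ be uniform on $[\epsilon,2B-\epsilon]$, and let $G_\epsilon'$ put probability $1/2$ on each endpoint of this interval. Then $F_0,\ G_\epsilon,\ G_\epsilon'$ increase in both variance and convex order. Theorem 2 gives $U_{F_0}<U_{G_\epsilon}$.

At $\epsilon=0$, half of the files of $G_0'$ have length zero and leave at once under SRPT. What remains is a system with fixed length $2B$ and idle rate $\lambda/2$. This is the $F_0$ system on a slower clock, so its throughput is $U_{F_0}$. Lemma 3 allows zero lengths, so (6) applies. As $\epsilon\to0$,

$$U_{G_\epsilon'}\to U_{F_0},\qquad U_{G_\epsilon}\to U_{F_{1/2}}>U_{F_0}.$$

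For small $\epsilon$, throughput therefore rises and then falls along this sequence of three distributions.

## Appendix B: Proof of Lemma 8

*Step 1: a bound that does not depend on $L$.* Take $c_j=1$. We show by induction on $N$ that $H$ is bounded in terms of $B$ and the arrival rates. If $N=1$, then $H=B$.

For $N\ge2$, let $\hat H$ be the mean busy period of the staged system with rates $(\Lambda_2,\dots,\Lambda_N)$. Write $V_\ell$ for $V$ at the state with a single file $m$ in stage $\ell$, so that $V_0=H$. Breaking ties against file $m$ shows that $V_L=\hat H$.

Add a new file to the state in which $m$ is alone in stage $\ell$. The newcomers evolve as a busy period of the smaller system until one of them has $Z\ge\ell$. By Wald's identity, this happens with probability at most $q_\ell\hat H/B$. If it does not happen, file $m$ is alone at time $\tau_m$. Since $Y\ge0$, equations (9) and (10) give

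$$V_{\ell-1}-V_\ell\le d_\ell\,\frac{q_\ell\hat H}{B}\,(1+\Lambda_1V_\ell)=\frac{\hat H}{L}(1+\Lambda_1V_\ell).$$

Thus $H\le2\hat He^{\Lambda_1\hat H}$, which completes the induction.

By Lemma 6 and (10), $u_i\le1+\Lambda_1H$. So there is a constant $C$, independent of $L$, such that the expected remaining busy period is at most $C$ times the expected remaining work.

*Step 2: coupling one file.* Given a length $b\sim F$, let $Z$ be the number of $\ell\in\{1,\dots,L\}$ with $\rho_F((\ell-1)/L)<b$. Then $\Pr[Z\ge\ell]=q_\ell$. Draw the stage times independently of $b$, and let $X_\ell$ be the total time of stages $1,\dots,\ell$.

Fix $x<1$. By (1), the mean of $X_{\lfloor xL\rfloor}$ tends to $\rho_F(x)$, and its variance is $O(1/L)$. If $x<x_F(b)$, then $Z\ge\lfloor xL\rfloor$. Also, almost surely, $\rho_F(x)\uparrow b$ as $x\uparrow x_F(b)$. Hence $(b-X_Z)^+\to0$ in probability, and in mean by dominated convergence. Since $\mathbb EX_Z=B$,

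$$\mathbb E|X_Z-b|=2\,\mathbb E(b-X_Z)^+\to0.$$

Both $X_\ell$ and $\rho_F$ are monotone, and $\rho_F$ is continuous. Convergence on finite grids and at the endpoint $Z$ therefore gives uniform convergence. That is, uniformly over $\ell\le Z$, the remaining time of a file in stage $\ell$ differs from $\rho_F((\ell-1)/L)$ by an amount that tends to $0$ in probability.

*Step 3: coupling the busy periods.* Generate requests in both systems by thinning the same Poisson process of rate $\Lambda_1$ with the same uniform marks. Couple each file as in Step 2, and fix a horizon $T$.

Almost surely, there are finitely many Poisson points in $[0,T]$, and none coincides with an SRPT completion. Both policies switch files only at requests and completions. By Step 2, at each such event the staged policy selects a file whose remaining time is within $o(1)$ of the minimum. Induction over the events shows that event times, thinning decisions and sorted remaining times converge in probability to those of SRPT.

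The busy period reward earned by time $T$ is at most $c_1T$, so it converges in mean. Taking $c_j=1$ and using Step 1 shows that the SRPT busy period $\tau$ has finite mean.

Let $W^L(T)$ and $W(T)$ be the work remaining at time $T$ in the two systems, defined as $0$ once the busy period has ended. Then $W^L(T)\to W(T)$ in probability. Further, $W^L(T)$ is at most the total length of the first file and the files attached to Poisson points in $[0,T]$, and this total converges in mean. Hence $\mathbb EW^L(T)\to\mathbb EW(T)$.

By Step 1, the expected reward of the staged system after time $T$ is at most $c_1C\,\mathbb EW^L(T)$. Finally, $\mathbb EW(T)\le\mathbb E(\tau-T)^+$, which tends to $0$ as $T\to\infty$. Letting $L\to\infty$ and then $T\to\infty$ proves the lemma. ∎
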